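\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ZZ}{\mathcal{Z}}

\begin{document}

\begin{center}{\Large\textbf{Moments and Complex Zeros for the Critical Ising Cylinder with Surface Disorder in the Hamiltonian Limit}}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf We consider the critical Ising cylinder in the Hamiltonian limit, with one open edge and independent fair spins $\pm1$ frozen on the other. The disorder enters the free energy through $F=\ln\det(Q+\kappa)$. Gluth, Guhr and Hucht replaced $\kappa$ by a Gaussian skew-circulant matrix. At fixed variance, their characteristic function $\chi(\xi)=\langle e^{\xi F}\rangle$ is exactly exponential in the circumference $M$. We ask how far this carries over to the original spins. For every real $\xi>1$ and every fixed aspect ratio, we prove that $\chi$ is exponential in $M$, up to an explicit amplitude and a polynomially small relative error. At infinite aspect ratio, this proves the conjectured constant $\ln2$ in the Shannon--R\'enyi entropies of the critical Ising chain for all indices above one. At every finite aspect ratio the threshold is sharp: the amplitude jumps at $\xi=1$, and complex zeros of $\chi$ converge to this point as $M\to\infty$.}

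\vspace{10pt}
\noindent\rule{\textwidth}{1pt}
\tableofcontents
\noindent\rule{\textwidth}{1pt}

\section{Introduction}

The square lattice Ising model remains tractable on a cylinder even if the spins on one edge are frozen in an arbitrary pattern. Cervellera et al.\ \cite{cerv} showed that the squared partition function is then proportional to $\det(Q+\kappa)$. The $M\times M$ matrix $Q$ depends on the aspect ratio $\rho$, and the diagonal matrix $\kappa$ records the frozen spins. For random spins, one would like to know the distribution of $F=\ln\det(Q+\kappa)$.

Gluth, Guhr and Hucht \cite{ggh} solved a substitute for this problem, in which $\kappa$ is a Gaussian skew-circulant matrix. There, $F$ is a sum of $M/2$ independent terms, and its characteristic function has the form
\begin{equation}\label{eq:ggh}
\langle e^{\xi F}\rangle=\tilde\chi(\xi)^{M/2},\qquad \xi=ik .
\end{equation}
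The function $\tilde\chi$ is analytic for $\Re\xi>-1$ and positive for real $\xi>-1$. At fixed variance, all cumulants are therefore proportional to $M$, and the complex zeros do not move with $M$. The natural improvement of their work would be to establish this structure for the spins $\pm1$. We establish it in one range of $\xi$ and prove that it breaks down at the end of that range.

We work at criticality, in the Hamiltonian limit, with even $M$ and fixed $\rho$. Theorem~\ref{thm:amp} states that, for real $\xi>1$ and $0<\rho\le\infty$,
\begin{equation}\label{eq:intro}
\langle e^{\xi F}\rangle=2\,\Theta(\rho)^{\xi}e^{M\Lambda(\xi)}\bigl(1+O(M^{-\eta})\bigr),\qquad
\Theta(\rho)=\prod_{\mu=1,3,5,\ldots}\frac{(1-e^{-2\pi\rho\mu})^2}{1+e^{-4\pi\rho\mu}} ,
\end{equation}
where $\eta=\min(\xi-1,1)/70$ and $\Lambda$ is independent of $\rho$. At $\xi=1$ the left-hand side equals $2$, so that the formula fails there for every finite $\rho$. Theorem~\ref{thm:zeros} shows more: for every finite $\rho$, complex zeros converge to $\xi=1$. Hence no formula of the type \eqref{eq:intro}, whatever its amplitude, can hold uniformly in a complex neighbourhood of that point.

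For $\rho=\infty$, the same moments give the Shannon--R\'enyi entropies of the critical transverse-field Ising chain. St\'ephan, Misguich and Pasquier \cite{smp} concluded from numerical data that their constant term is $\ln2$ for $\xi>1$, about $0.254$ at $\xi=1$, and zero for $\xi<1$. They also gave the exact values at $\xi=1/2$ and $\xi=\infty$. A recent field-theoretical discussion is Ref.~\cite{kmv}. Duminil-Copin, Garban and Tassion \cite{dgt} proved a related ordering phenomenon for three critical half-planes glued along a line of sufficiently strong bonds. The closest earlier work is by Rajabpour \cite{raj}. He wrote the normalised determinant as the law of the odd-degree vertices of a long-range random graph and analysed the moments order by order, leaving the control of all orders as an open problem. Equation~\eqref{eq:intro} proves the value $\ln2$ for all real $\xi>1$. We are not aware of an earlier proof of this, or of the accumulation of zeros.

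Our proof uses Rajabpour's representation, but no expansion. An exact gradient identity shows that the weight $e^{\xi F}$ suppresses the long edges of his graph whenever $\xi>1$. A ring can then be cut and reconnected at many places, which allows us to compare one ring of length $2M$ with two rings of length $M$.

In Sec.~\ref{sec:back} we define the model and collect the algebra. In Sec.~\ref{sec:est} we derive the two basic estimates. We treat infinite aspect ratio in Sec.~\ref{sec:inf} and finite aspect ratio in Sec.~\ref{sec:fin}. The zeros are the subject of Sec.~\ref{sec:zeros}, and we conclude in Sec.~\ref{sec:concl}. A locality estimate is deferred to App.~\ref{app:loc}.

\section{Basic Features of the Ising Cylinder and of its Cauchy Matrix}
\label{sec:back}

We introduce the model in Sec.~\ref{sec:model} and sign flips in Sec.~\ref{sec:flips}. In Secs.~\ref{sec:arcs} and \ref{sec:rank} we draw two consequences from the Cauchy form of $Q$. Throughout, $K$ is a positive constant that may change from line to line. It may depend on $\xi$ and $\rho$, but on nothing else.

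\subsection{Model and Characteristic Function}
\label{sec:model}

Let $M$ be even, and put
\begin{equation}
s(x)=M\sin\frac{\pi x}{M},\qquad Q_{mn}=\frac1{s(m-n+\frac12)},\qquad m,n=1,\ldots,M .
\end{equation}
For $\mu=1,3,\ldots,2M-1$, let $\varphi_\mu=\pi\mu/M$ and $e_\mu(n)=e^{in\varphi_\mu}/\sqrt M$. A geometric sum gives $Qe_\mu=e^{i(\varphi_\mu-\pi)/2}e_\mu$. The matrix for aspect ratio $\rho$ is $Q_\rho=QO$, where
\begin{equation}\label{eq:O}
Oe_\mu=\frac{1-ib_\mu}{1+ib_\mu}\,e_\mu,\qquad
b_\mu=\tau_\mu e^{-4M\rho\sin(\varphi_\mu/2)},\qquad \tau_\mu=\tan\frac{\pi-\varphi_\mu}{4}.
\end{equation}
These are Eqs.~(33b) and (40) of Ref.~\cite{cerv}, rewritten with the subtraction formula for the tangent. The matrices $Q_\rho$ and $Q_\infty=Q$ are real and orthogonal, with determinant one.

The frozen spins $\epsilon_n=\pm1$ are indexed cyclically, and $\kappa=\diag(\kappa_n)$ with $\kappa_n=\epsilon_{n-1}\epsilon_n$. Up to a positive factor independent of $\epsilon$, the determinant $\det(Q_\rho+\kappa)$ is the squared partition function \cite{cerv}. In particular, it is positive. Our object is the entire function
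\begin{equation}
\chi_M(\xi|\rho)=2^{-M}\sum_{\epsilon}\det(Q_\rho+\kappa)^{\xi}.
\end{equation}
A product of distinct $\kappa_n$ averages to zero unless it contains none or all of them. Expanding in principal minors, we find
\begin{equation}\label{eq:one}
\chi_M(1|\rho)=1+\det Q_\rho=2 .
\end{equation}

\subsection{Sign Flips}
\label{sec:flips}

Put $U=\kappa Q$ and $D(\kappa)=\det(1+U)$. This defines $D$ for every complex diagonal $\kappa$, as an affine function of each entry. We call a sign configuration even or odd according to whether $\det\kappa$ is $1$ or $-1$. For odd $\kappa$, the matrix $U$ has the eigenvalue $-1$, and $D=0$. For even $\kappa$, we have $D=\det(Q+\kappa)>0$. By \eqref{eq:one}, $p=2^{-M}D$ is a probability distribution on $\{\pm1\}^M$, and
\begin{equation}\label{eq:Z}
\chi_M(\xi|\infty)=2\cdot2^{M(\xi-1)}\ZZ_M,\qquad \ZZ_M=\sum_\kappa p(\kappa)^\xi\qquad(\xi>0).
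\end{equation}

Let $X_n$ be the operator on functions of $\kappa$ that reverses the sign of $\kappa_n$, and let $X_S=\prod_{n\in S}X_n$. Since $D$ is affine in each entry, a complex diagonal matrix $\theta$ satisfies
\begin{equation}\label{eq:phase}
D(e^{2i\theta}\kappa)=e^{i\tr\theta}\Bigl[\exp\Bigl(-i\sum_n\theta_nX_n\Bigr)D\Bigr](\kappa).
\end{equation}
For even $\kappa$, the Cayley transform $C=(1+U)^{-1}(1-U)$ is real and antisymmetric. For any matrix $Y$,
\begin{equation}\label{eq:cayley}
\det(1+UY)=D\,\det\Bigl(\frac{1+Y}2+C\,\frac{1-Y}2\Bigr).
\end{equation}
Choosing for $Y$ a diagonal matrix of signs, we obtain the principal minors,
\begin{equation}\label{eq:minor}
\det C_S=\frac{X_SD}{D}\ge0,\qquad C_{mn}^2=\frac{X_mX_nD}{D}\quad(m\ne n).
\end{equation}
The last two equations also hold with $Q_\rho$ in place of $Q$.

\subsection{Representation by Random Arcs}
\label{sec:arcs}

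We recall Rajabpour's representation \cite{raj}, in a Poisson form. Let $e^{4J(d)}=s(d)^2/[s(d-\frac12)s(d+\frac12)]$. Cauchy's determinant formula reads
\[
\det Q_S=s(\tfrac12)^{-|S|}\prod_{m,n\in S,\ m<n}e^{4J(n-m)} .
\]
The case of the full set, $\det Q=1$, gives $\ln s(\frac12)=2\sum_{d=1}^{M-1}J(d)$. Therefore
\begin{equation}\label{eq:walsh}
\sum_\kappa p(\kappa)\prod_{n\in S}\kappa_n=\det Q_S=\exp\Bigl(-2\sum_{m\in S,\,n\notin S}J(n-m)\Bigr).
\end{equation}
Euler's product for the sine yields
\begin{equation}
J(d)=\sum_{l\in\mathbb Z}j(d+lM),\qquad j(d)=-\frac14\ln\Bigl(1-\frac1{4d^2}\Bigr)=\frac1{16d^2}+O(d^{-4}).
\end{equation}

For each site of the ring and each $d\ge1$, independently, draw a Poisson number of arcs with mean, or rate, $j(d)$. These arcs start at the given site and run $d$ steps forward, possibly winding around the ring. Set $\kappa_n=-1$ if an odd number of arc ends lie at $n$, and $\kappa_n=1$ otherwise. This configuration has the moments \eqref{eq:walsh}, so its law is $p$. The rates do not depend on the length of the ring. On a union of rings, the same construction gives the product of the individual laws, which we again call $p$.

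To a family of possible arcs we assign the operator $\A=\sum j(d)X_mX_n$, where the sum runs over its members, with lengths $d$ and ends $m,n$. Let $q(\kappa)$ be the probability that the configuration is $\kappa$ and that no arc of the family is drawn. The corresponding probability with exactly $l$ such arcs is $\A^lq/l!$. Hence
\begin{equation}\label{eq:poisson}
p=e^{\A}q,\qquad \frac{\A p}{p}=\text{mean number of arcs drawn from the family, given }\kappa .
\end{equation}

\subsection{A Rank-One Identity}
\label{sec:rank}

For non-real $z$, the vector with entries $g_z(n)=1/s(z-n)$ has the expansion
\begin{equation}\label{eq:fourier}
g_z=\frac{-2i}{\sqrt M\,(1-e^{2\pi iz})}\sum_\mu e^{iz\varphi_\mu}\,\bar e_\mu .
\end{equation}
It follows that $g_{z-1/2}=-\tan(\pi z)\,Qg_z$. For a second non-real point $z'$, put $a(x)=s(z-x)/s(z'-x)$. The addition theorems give
\[
\frac{a(x)}{a(x')}=1+\frac{s(z-z')\,s(x-x')}{s(z'-x)\,s(z-x')} .
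\]
We set $x=m+\frac12$ and $x'=n$ and multiply by $\kappa_mQ_{mn}$. With the diagonal matrices $\alpha_n=a(n)$ and $y_n=a(n+\frac12)/a(n)$, the result is
\begin{equation}\label{eq:rank}
\alpha\,(yU)\,\alpha^{-1}=U\bigl(1-v\,g_{z'}g_z^{T}\bigr),\qquad v=s(z-z')\tan\pi z' .
\end{equation}

Now let $t=\Im z>0$, and define
\begin{equation}
\Omega_n(z)=\frac1\pi\ln\frac{s(z-n-\frac12)}{s(z-n)},\qquad \omega_n=\Im\Omega_n,\qquad T_z=\sum_n\omega_n(z)X_n ,
\end{equation}
with the principal logarithm. The number $\omega_n(z)$ is the harmonic measure of $[n,n+\frac12]+M\mathbb Z$ in the upper half-plane. As a function of $\zeta=e^{2\pi iz/M}$ it is harmonic in the unit disc. At $\zeta=0$ it equals $1/(2M)$, and there we write $T_\infty$. For $z'=\bar z$ we have $y=e^{2\pi i\omega}$, with $\omega=\diag(\omega_n)$. The product over $n$ of the quotients in $\Omega_n$ is $-\cot\pi z$, so that
\begin{equation}\label{eq:total}
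\pi\tr\omega=\arg(-\cot\pi z)\in(0,\pi),\qquad \pi\tr\omega\le\frac\pi2+2e^{-2\pi t}.
\end{equation}

\section{Averaged Sign Flips and Long Arcs}
\label{sec:est}

We bound $T_z^2D$ pointwise in Sec.~\ref{sec:even}. In Sec.~\ref{sec:odd} we find an identity for the gradient of $T_zD$, which gives decay for $\xi>1$ in Sec.~\ref{sec:decay}. We translate both estimates into statements about arcs in Sec.~\ref{sec:long}.

\subsection{Even Configurations}
\label{sec:even}

The matrix $U$ is a Ruijsenaars--Schneider Lax matrix, whose eigenvalues are known to keep a minimal distance \cite{bgs}. We need a version of this fact that is localised near $z$. For even $\kappa$, let $U_u=e^{2\pi iu\omega}U$. By \eqref{eq:phase},
\[
P(u):=\cos(\pi uT_z)D=e^{-i\pi u\tr\omega}\det(1+U_u).
\]
This is an even entire function of exponential type. Its zeros are real, because for non-real $u$ either $U_u$ or its inverse is a strict contraction.

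For real $u$, the eigenvalues of $U_u$ move counterclockwise on the unit circle with positive speed. Let $N(\theta)$ count their passages through $e^{i\theta}$ during an interval $[u,u+1)$. The phase of $\det U_u$ shows that the mean of $N$ over $\theta$ is $\tr\omega<1$. Hence $N$ vanishes somewhere. The difference of two values of $N$ is the change in the number of eigenvalues on an arc of the circle. By \eqref{eq:rank}, $U_{u+1}$ is unitarily equivalent to a rank-one perturbation of $U_u$, so by interlacing this change is at most one. Thus $N(\pi)\le1$.

Consequently, the zeros of $P$ are simple and at least one unit apart. They are $\pm u_l$ with $u_l\ge l-\frac12$, $l=1,2,\ldots$, and Hadamard's theorem gives $P(u)=D\prod_l(1-u^2/u_l^2)$. We compare the coefficients of $u^2$ and use $\sum_l(l-\frac12)^{-2}=\pi^2/2$. This yields
\begin{equation}\label{eq:pointwise}
T_z^2D\le D .
\end{equation}
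For odd $\kappa$ both sides vanish, and the case of $T_\infty$ follows by continuity.

\subsection{Odd Configurations}
\label{sec:odd}

For odd $\kappa$, consider the positive harmonic function $h(z)=T_zD(\kappa)$. The matrix $1+U$ is normal and singular, and its non-zero eigenvalues have a positive product. Its adjugate is therefore $ww^T$, where $w$ is a real vector with $Uw=-w$. Adding the unit matrix to \eqref{eq:rank} and taking determinants gives
\begin{equation}\label{eq:oddrank}
D(y\kappa)=v\,(g_z^Tw)(g_{z'}^Tw).
\end{equation}

We evaluate this in two ways. As $z'\to z$, the left-hand side is $-\frac\pi2(z-z')\sum_n\Omega_n'(z)X_nD$ to first order, and $v$ is $\pi(z-z')\tan\pi z$. Hence
\[
|\nabla h|=\Bigl|\sum_n\Omega_n'(z)X_nD\Bigr|=2\,|\tan\pi z|\,|g_z^Tw|^2 .
\]
For $z'=\bar z$, the left-hand side is $-ie^{i\pi\tr\omega}\sin(\pi T_z)D$ by \eqref{eq:phase}. Here $e^{i\pi\tr\omega}=-\tan\pi\bar z/|\tan\pi z|$ by \eqref{eq:total}, while $v=iM\sinh(2\pi t/M)\tan\pi\bar z$. Eliminating $w$, we arrive at
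\begin{equation}\label{eq:gradient}
r\,|\nabla h|=\frac{\sin(\pi T_z)}{\pi}\,D=\sum_{l\ge0}\frac{(-1)^l(\pi T_z)^{2l}}{(2l+1)!}\,h,\qquad r=\frac M{2\pi}\sinh\frac{2\pi t}M .
\end{equation}
This identity is in the spirit of the bosonisation of squared Ising correlations \cite{dub}.

\subsection{Decay for $\xi>1$}
\label{sec:decay}

Fix $\xi>1$. We call a positive function $\phi$ of the signs \emph{admissible} if $X_n\phi\le1.01\,\phi$ for all $n$, and we write $\|f\|_\phi^\xi=\sum_\kappa\phi|f|^\xi$. In this norm $\|X_n\|_\phi\le1.01$. For $t\ge1$, Eq.~\eqref{eq:total} therefore gives $\|\pi T_z\|_\phi\le1.6$.

Let $H(z)=\|T_zD\|_\phi^\xi=\sum\phi h^\xi$, where only odd $\kappa$ contribute. We multiply \eqref{eq:gradient} by $\phi h^{\xi-1}$, sum, and bound the terms with $l\ge1$ by H\"older's inequality. For $t\ge1$,
\[
\sum\phi\,h^{\xi-1}r|\nabla h|\ge\Bigl(2-\frac{\sinh1.6}{1.6}\Bigr)H\ge\frac H2 .
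\]
Since $h$ is harmonic, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:pde}
r^2\Delta H=\xi(\xi-1)\sum\phi\,h^{\xi-2}\bigl(r|\nabla h|\bigr)^2\ge\frac{\xi(\xi-1)}4\,H .
\end{equation}

In the disc, $r^2\Delta=\frac14(1-|\zeta|^2)^2\Delta_\zeta$. Put
\begin{equation}
\delta=\tfrac16\min(\xi-1,1),\qquad G=(1-|\zeta|^2)^{-\xi\delta}.
\end{equation}
Then $r^2\Delta G=\xi\delta(1+\xi\delta|\zeta|^2)G\le\frac14\xi(\xi-1)G$. On the circle $t=1$ we have $H\le\|D\|_\phi^\xi$. By the maximum principle, $H\le\|D\|_\phi^\xi\,G/G|_{t=1}$ in the whole closed disc $t\ge1$. As $|\zeta|^2=e^{-4\pi t/M}$, this means
\begin{equation}\label{eq:decay}
\|T_zD\|_\phi\le K\min(t,M)^{-\delta}\,\|D\|_\phi\qquad(1\le t\le\infty),
\end{equation}
uniformly over all admissible $\phi$.

\subsection{Arcs through a Junction}
\label{sec:long}

Consider the arcs that use a fixed bond $(n_0,n_0+1)$ of a ring of length $M$. Let $1\le t\le M$. An arc whose length lies in $[t,2t)$ has rate at most $K/t^2$, and a given pair of sites is joined by at most two such arcs. Both ends are within distance $2t$ of $n_0$, where the Poisson kernel gives $\omega_n(n_0+it)\ge1/(Kt)$. The operator of these arcs is thus bounded, coefficient by coefficient, by $KT_{n_0+it}^2$. Arcs longer than $M$ join a given pair at total rate at most $K/M^2$, so their operator is bounded by $KT_\infty^2$.

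By a \emph{junction} we mean a pair of bonds in a union of rings of even lengths, each at most $2M$. Let $\A$ be the operator of all arcs that use at least one of the two bonds. We split it as $\A=\A_{<L}+\A_{\ge L}$ according to the length of the arc. We sum the above bounds over dyadic $t$, keeping the signs on all other rings fixed. Equations~\eqref{eq:pointwise} and \eqref{eq:decay} then give
\begin{align}
\A p&\le K(\ln M)\,p ,\label{eq:allarcs}\\
\|\A_{\ge L}\,p\|_\phi&\le KL^{-\delta}\|p\|_\phi\qquad(\xi>1,\ \phi\text{ admissible}).\label{eq:longarcs}
\end{align}
The second bound holds for every $L\ge1$ that does not exceed the length of the shortest ring. The total rates of $\A$ and $\A_{<L}$ are at most $\frac18\ln M+K$ and $\frac18\ln L+K$, respectively.

\section{Infinite Aspect Ratio}
\label{sec:inf}

To \emph{switch} a junction is to exchange the end points of its two bonds. This merges two rings or splits one. Arcs are labelled by starting point and length. Whether an arc reaches the junction does not depend on the switch, and arcs that do not reach it are unaffected. Hence the function $q=e^{-\A}p$ of \eqref{eq:poisson} is \emph{the same before and after switching}. We use this for a rough estimate in Sec.~\ref{sec:rough} and for a precise one in Sec.~\ref{sec:precise}.

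\subsection{Case $\xi>0$}
\label{sec:rough}

Take rings of even lengths $M_1$ and $M_2$, and a junction that merges them into a ring of length $M=M_1+M_2$. The following holds in both states of the junction. By \eqref{eq:poisson}, \eqref{eq:allarcs} and Markov's inequality, at most $l_0=K\ln M$ arcs use the junction, with conditional probability at least $1/2$ given $\kappa$. Therefore
\[
q\le p\le2\sum_{l\le l_0}\frac{\A^lq}{l!}\le KM\max_{|S|\le2l_0}X_Sq .
\]
There are at most $(M+1)^{2l_0}$ such sets $S$. Thus $\sum q^\xi\le\sum p^\xi\le e^{K\ln^2M}\sum q^\xi$, and
\begin{equation}\label{eq:almost}
|\ln\ZZ_{M_1+M_2}-\ln\ZZ_{M_1}-\ln\ZZ_{M_2}|\le K\ln^2M .
\end{equation}
A sequence $a_m$ with $a_{m+n}\le a_m+a_n+f(m+n)$, where $f$ is increasing and $\sum f(n)/n^2<\infty$, has a limit of $a_m/m$ \cite{ham}. Hence $\lambda=\lim M^{-1}\ln\ZZ_M$ exists. Repeated doubling gives
\begin{equation}\label{eq:doubling}
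\ln\ZZ_M-M\lambda=\sum_{l\ge0}2^{-l-1}\bigl(2\ln\ZZ_{2^lM}-\ln\ZZ_{2^{l+1}M}\bigr).
\end{equation}
So $\lambda$ is finite. With $\Lambda(\xi)=\lambda+(\xi-1)\ln2$ and \eqref{eq:Z}, we obtain
\begin{equation}\label{eq:rough}
\ln\chi_M(\xi|\infty)=M\Lambda(\xi)+O(\ln^2M)\qquad(\xi>0).
\end{equation}

\subsection{Case $\xi>1$}
\label{sec:precise}

Let $M$ be large, and put
\[
k=\lceil\ln^2M\rceil,\qquad \ell=\lfloor M/(5k)\rfloor,\qquad L=M^{1/11}.
\]
Take two rings of length $M$. For $i=1,\ldots,k$, the $i$-th junction consists of the bonds $(5\ell i,5\ell i+1)$ of both rings. Its \emph{window} consists of the sites of both rings within distance $2\ell$ of $5\ell i$. The windows are disjoint.

Let $\sigma\in\{0,1\}^k$ record which junctions are switched, and let $p_\sigma$ be the resulting law of the $2M$ signs. We write $\E$ for the expectation in which $(\sigma,\kappa)$ has probability proportional to $p_\sigma(\kappa)^\xi$. An even number of switches leaves two rings of length $M$, and an odd number gives one ring of length $2M$. With the parity $\Pi=(-1)^{\sigma_1+\dots+\sigma_k}$,
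\begin{equation}\label{eq:parity}
\E\,\Pi=\frac{\ZZ_M^2-\ZZ_{2M}}{\ZZ_M^2+\ZZ_{2M}} .
\end{equation}
We have to show that this is small.

Let $c_i=q_i/p_\sigma\in[0,1]$ be the conditional probability, given $\kappa$, that no arc uses junction $i$. The product $p_\sigma^\xi c_i^\xi=q_i^\xi$ does not depend on $\sigma_i$. Summing over $\sigma_i$ first, we get
\begin{equation}\label{eq:cancel}
\E[\Pi\,c_i^\xi\,\phi]=0\qquad\text{if $\phi(\sigma,\kappa)$ does not depend on }\sigma_i .
\end{equation}

\subsubsection{Local Approximation}

Let $c_i'=e^{-\A_{<L}}p_\sigma/p_\sigma\in[0,1]$ be the conditional probability that no arc shorter than $L$ uses junction $i$. Then $0\le c_i'-c_i\le\A_{\ge L}p_\sigma/p_\sigma$. H\"older's inequality and \eqref{eq:longarcs} give $\E|c_i'-c_i|\le KL^{-\delta}$.

Expanding the exponential, we write
\[
c_i'=\sum_S\beta_S\,\frac{X_Sp_\sigma}{p_\sigma},\qquad \sum_S|\beta_S|\le KL^{1/8}.
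\]
The coefficients depend on $\sigma$ only through $\sigma_i$. Each $X_S$ that occurs is a product of at most $4L$ flips of two adjacent signs, all within distance $L$ of the junction.

We show in App.~\ref{app:loc} that the factor by which one such flip changes $p$ is determined, up to a relative error $K\ell^{-1/8}$, by the signs within distance $\ell$. This holds even if the length of the ring is changed. Hence $\sigma_i$ and the signs in window $i$ determine $X_Sp_\sigma/p_\sigma$ up to a relative error $KL\ell^{-1/8}$.

For each value of these local data, fix one completion $(\sigma,\kappa)$ with $p_\sigma(\kappa)>0$. It exists because parities can be adjusted outside the window. Let $\gamma_i\in[0,1]$ be the value of $(c_i')^\xi$ at this completion. H\"older's inequality gives $\E[X_Sp_\sigma/p_\sigma]\le1$, and $x^\xi$ is Lipschitz on $[0,1]$. Therefore
\begin{equation}\label{eq:local}
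\E|c_i^\xi-\gamma_i|\le\mathcal E:=K\bigl(L^{-\delta}+L^{9/8}\ell^{-1/8}\bigr).
\end{equation}
By construction, $\gamma_i$ depends only on $\sigma_i$ and on the signs in window $i$.

\subsubsection{Probability of an Unused Junction}

Let $\phi$ be admissible for every $\sigma$. By \eqref{eq:longarcs}, there is a constant $L_0=L_0(\xi)$ with $\|\A_{\ge L_0}p_\sigma\|_\phi\le\frac12\|p_\sigma\|_\phi$. The probability of obtaining $\kappa$ with no arc of length at least $L_0$ through junction $i$ is
\[
e^{\A_{<L_0}}q_i\ge p_\sigma-\A_{\ge L_0}p_\sigma .
\]
The operator $e^{\A_{<L_0}}$ has norm at most $K$, so that $\|q_i\|_\phi\ge\|p_\sigma\|_\phi/(2K)$. We raise this to the power $\xi$ and sum over $\sigma$. There is thus a constant $c_0\in(0,1)$, depending only on $\xi$, such that
\begin{equation}\label{eq:cut}
\E[c_i^\xi\phi]\ge c_0\,\E\,\phi .
\end{equation}

\subsubsection{Cancellation of the Parity}

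Define $\phi_i=\prod_{l<i}(1-\gamma_l/101)$ for $i=1,\ldots,k+1$, so that $\phi_1=1$. Flipping one sign changes at most one factor, hence $\phi_i$ is admissible. Moreover, $\phi_i$ does not depend on $\sigma_i$, and $\phi_i-\phi_{i+1}=\gamma_i\phi_i/101$. Equations~\eqref{eq:cancel}--\eqref{eq:cut} give
\[
\bigl|\E[\Pi(\phi_i-\phi_{i+1})]\bigr|\le\mathcal E,\qquad
\E\,\phi_{i+1}\le\Bigl(1-\frac{c_0}{101}\Bigr)\E\,\phi_i+\mathcal E .
\]
We sum the first inequality and iterate the second. This yields
\[
|\E\,\Pi|\le k\mathcal E+\E\,\phi_{k+1}\le2k\mathcal E+e^{-c_0k/101}.
\]
The last term is smaller than any power of $1/M$. Up to powers of $\ln M$, the first is of order $M^{-\delta/11}+M^{-1/44}$. With $\eta=\min(\xi-1,1)/70$, Eq.~\eqref{eq:parity} therefore implies $\ln\ZZ_{2M}-2\ln\ZZ_M=O(M^{-\eta})$. Inserting this into \eqref{eq:doubling} and \eqref{eq:Z}, we obtain
\begin{equation}\label{eq:precise}
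\chi_M(\xi|\infty)=2e^{M\Lambda(\xi)}\bigl(1+O(M^{-\eta})\bigr)\qquad(\xi>1).
\end{equation}

\section{Finite Aspect Ratio}
\label{sec:fin}

Fix $0<\rho<\infty$, and let $M$ be large. In Sec.~\ref{sec:ratio} we compare $\det(Q_\rho+\kappa)$ with $D$ for each even $\kappa$. We average the result in Secs.~\ref{sec:above} and \ref{sec:below}, and state the outcome in Sec.~\ref{sec:syn}. In this section, $\E_\xi$ is the expectation with weight $D^\xi$ on one ring.

\subsection{Ratio of the Determinants}
\label{sec:ratio}

Let $B$ be the matrix with $Be_\mu=ib_\mu e_\mu$. Equation~\eqref{eq:cayley} with $Y=O$ reads
\begin{equation}\label{eq:ratio}
\frac{\det(Q_\rho+\kappa)}{D}=\prod_\mu(1+b_\mu^2)^{-1/2}\;\Gamma(\rho,\kappa),\qquad \Gamma(\rho,\kappa)=\det(1+CB).
\end{equation}
With $[\mu]=\min(\mu,2M-\mu)$, we have $|b_\mu|\le e^{-4\rho[\mu]}$. For $\kappa=1$, the Cayley transform $C_1$ has the eigenvalues $i\tau_\mu$, and the ratio is
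\begin{equation}\label{eq:theta}
\prod_\mu\frac{1-\tau_\mu b_\mu}{\sqrt{1+b_\mu^2}}=\Theta(\rho)\bigl(1+O(M^{-1})\bigr).
\end{equation}
Here $\Theta(\rho)\in(0,1)$ is the product in \eqref{eq:intro}. To compare a general $C$ with $C_1$, we use
\begin{equation}
W=\frac{M+\tr C^TC}{M^2}=\frac{4\,T_\infty^2D}{D}\le4 ,
\end{equation}
where we applied \eqref{eq:minor} and \eqref{eq:pointwise}. Since $\|C_1\|\le1$, we have $W(1)\le2/M\le2W(\kappa)$.

Put $t_0=\rho M/(8\pi)$, and take $\Im z=\pm t_0$ and $\Im z'=\pm2t_0$, with any choice of the two signs. Then $y_n=1+O(1/M)$ and $|v|\ge M/K$. We compute $D(y\kappa)/D(\kappa)$ once from \eqref{eq:rank} and once from \eqref{eq:cayley}:
\begin{equation}\label{eq:twopoint}
1-\frac v2\,g_z^T(1-C)g_{z'}=\det\Bigl(\frac{1+y}2\Bigr)\det\Bigl(1+C\,\frac{1-y}{1+y}\Bigr).
\end{equation}
The first determinant is bounded and independent of $\kappa$. All principal minors of $C$ are non-negative, so the second differs from one by at most
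\[
\det(1+KC/M)-1\le e^{KW}-1\le KW .
\]
Subtracting \eqref{eq:twopoint} for $\kappa=1$ gives $|g_z^T(C-C_1)g_{z'}|\le KW/M$.

By \eqref{eq:fourier}, $\bar e_\mu$ is the average of $\frac i2\sqrt M(1-e^{2\pi iz})e^{-iz\varphi_\mu}g_z$ over $0\le\Re z\le2M$, at any fixed height. We choose the upper line if $\mu<M$ and the lower line if $\mu>M$, and likewise for $z'$. This gives
\begin{equation}\label{eq:entries}
\bigl|\bar e_\mu^T(C-C_1)\bar e_\nu\bigr|\le KW\,e^{\rho([\mu]+[\nu])/4}.
\end{equation}

Now evaluate $B$ at a complex aspect ratio $\rho'$ with $\Re\rho'\ge\rho/2$. Then $|b_\mu|^{1/2}\le e^{-\Re\rho'}e^{-\rho[\mu]/2}$. In the Fourier basis, we bound the trace norm by the sum of the absolute values of the entries, and find
\[
\|B^{1/2}(C-C_1)B^{1/2}\|_1\le KWe^{-2\Re\rho'},\qquad \|B^{1/2}C_1B^{1/2}\|_1\le Ke^{-2\Re\rho'} .
\]
The standard inequality $|\det(1+A)-\det(1+A')|\le\|A-A'\|_1e^{1+\|A\|_1+\|A'\|_1}$ \cite{simon} yields
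\begin{equation}\label{eq:Gamma}
|\Gamma(\rho,\kappa)-\Gamma(\rho,1)|\le KW,\qquad |\Gamma(\rho',\kappa)-1|\le Ke^{-2\Re\rho'}.
\end{equation}

\subsection{Case $\xi>1$}
\label{sec:above}

H\"older's inequality and \eqref{eq:decay}, with $\phi=1$, give $\E_\xi W\le KM^{-\delta}$. By \eqref{eq:theta} and \eqref{eq:Gamma}, the ratio \eqref{eq:ratio} is bounded and differs from $\Theta(\rho)$ by at most $KW$. Hence
\begin{equation}\label{eq:above}
\frac{\chi_M(\xi|\rho)}{\chi_M(\xi|\infty)}=\E_\xi\Bigl(\frac{\det(Q_\rho+\kappa)}D\Bigr)^{\xi}=\Theta(\rho)^\xi+O(M^{-\delta}).
\end{equation}

\subsection{Case $1/2\le\xi\le1$}
\label{sec:below}

Here we only need
\begin{equation}\label{eq:below}
\ln\chi_M(\xi|\rho)=\ln\chi_M(\xi|\infty)+O(\ln M).
\end{equation}
The upper bound follows from \eqref{eq:Gamma}. We prove the lower bound first at a nearby aspect ratio.

The function $\rho'\mapsto\E_\xi\ln|\Gamma(\rho',\kappa)|$ is subharmonic and bounded above by $K$ in the half-plane $\Re\rho'>\rho/2$. By \eqref{eq:Gamma}, it is at least $-\ln2$ at some real point $\rho_0>\rho+2$ that is independent of $M$. Seen from $\rho_0$, the slit $I=[\rho,\rho+M^{-3}]$ in this half-plane has harmonic measure at least $1/(K\ln M)$. By the two-constants theorem \cite{ransford}, the function is therefore at least $-K\ln M$ at some $\rho'\in I$. The product in \eqref{eq:ratio} is at least $1/K$ there. Jensen's inequality gives
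\[
\ln\chi_M(\xi|\rho')\ge\ln\chi_M(\xi|\infty)-K\ln M .
\]

It remains to move from $\rho'$ to $\rho$. Let $\tilde C$ be the Cayley transform of $\kappa Q_\rho$. The matrix $O^{-1}\partial_\rho O$ is antisymmetric with norm at most $8M$, so
\[
|\partial_\rho\ln\det(Q_\rho+\kappa)|=\tfrac12\bigl|\tr(\tilde C\,O^{-1}\partial_\rho O)\bigr|\le4M\sum_{m\ne n}|\tilde C_{mn}| .
\]
Under the weight $\det(Q_\rho+\kappa)^\xi$, the mean of $|\tilde C_{mn}|^{2\xi}$ is exactly one, by \eqref{eq:minor}. Since $2\xi\ge1$, the mean of $|\tilde C_{mn}|$ is at most one. Thus $|\partial_\rho\ln\chi_M|\le4M^3$ at every aspect ratio, and \eqref{eq:below} follows.

\subsection{Synopsis}
\label{sec:syn}

We combine \eqref{eq:one}, \eqref{eq:rough}, \eqref{eq:precise}, \eqref{eq:above} and \eqref{eq:below}, and put $\Theta(\infty)=1$.

\begin{theorem}\label{thm:amp}
Fix $0<\rho\le\infty$ and a real $\xi$, and let $M\to\infty$ through even integers. There is a function $\Lambda$, independent of $\rho$ and with $\Lambda(1)=0$, such that
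\begin{align*}
\chi_M(\xi|\rho)&=2\,\Theta(\rho)^\xi e^{M\Lambda(\xi)}\bigl(1+O(M^{-\min(\xi-1,1)/70})\bigr)&&\text{for }\xi>1,\\
\chi_M(\xi|\rho)&=2&&\text{for }\xi=1,\\
\ln\chi_M(\xi|\rho)&=M\Lambda(\xi)+O(\ln^2M)&&\text{for }\tfrac12\le\xi<1 .
\end{align*}
The implied constants may depend on $\xi$ and $\rho$.
\end{theorem}

Let $\psi(\epsilon)$ be the positive normalised ground state of the periodic critical transverse-field Ising chain, in the basis of the order parameter. Then $2\psi(\epsilon)^2=p(\kappa)$, by Eqs.~(7)--(8) of Ref.~\cite{smp} and the Kramers--Wannier duality used there. Hence $\sum_\epsilon\psi^{2\xi}=2^{1-\xi}\ZZ_M$. For every real $\xi>1$ and even $M$, the Shannon--R\'enyi entropy is therefore
\begin{equation}
\frac1{1-\xi}\ln\sum_\epsilon\psi(\epsilon)^{2\xi}=M\Bigl(\ln2-\frac{\Lambda(\xi)}{\xi-1}\Bigr)+\ln2+O(M^{-\eta}),
\end{equation}
as conjectured in Ref.~\cite{smp}.

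\section{Complex Zeros}
\label{sec:zeros}

For finite $\rho$, the amplitude in Theorem~\ref{thm:amp} tends to $2\Theta(\rho)<2$ as $\xi\downarrow1$, but equals $2$ at $\xi=1$. This jump alone does not force zeros, since $\ln\chi_M$ may be of order $M$. What forces them is that the error exponent grows linearly in $\xi-1$.

Fix $0<\rho<\infty$. Suppose that, for infinitely many $M$, $\chi_M$ has no zeros in a fixed disc $|\xi-1|<3R$, with $R\le1/6$. We restrict $M$ to these values. The logarithm $\ln\chi_M$ is then analytic in the disc. It equals $\ln2$ at the centre, and its real part is at most $KM$ because $0<\det(Q_\rho+\kappa)\le2^M$. The Borel--Carath\'eodory inequality gives $|\ln\chi_M|\le KM$ for $|\xi-1|\le2R$. By Vitali's theorem, $\Lambda$ extends to a bounded analytic function in $|\xi-1|<2R$.

Define
\[
f_M(\xi)=\ln\chi_M(\xi|\rho)-M\Lambda(\xi)-\ln2-\xi\ln\Theta(\rho),\qquad u_M(w)=\frac{\ln|f_M(1+w)|}{\ln M}.
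\]
The functions $u_M$ are subharmonic, and $u_M\le2$ on $|w|\le R$ for large $M$. Since $f_M(1)=-\ln\Theta(\rho)\ne0$, we have $u_M(0)\to0$. For real $w\in[-R,R]$, Theorem~\ref{thm:amp} gives
\begin{equation}\label{eq:diameter}
\limsup_{M}u_M(w)\le-\frac{\max(w,0)}{70}.
\end{equation}

The right-hand side of \eqref{eq:diameter} is the boundary value of
\[
V(w)=\frac{\Im w\,\ln|w|-(\pi-\arg w)\Re w}{70\pi},
\]
which is bounded and harmonic in the upper half-disc. We bound $u_M$ there by the harmonic extension of its boundary values. As the $u_M$ are uniformly bounded above, Fatou's lemma applies. The semicircle has harmonic measure $O(|w|)$ when seen from $w$, so
\[
\limsup_Mu_M(w)\le V(w)+O(|w|)\qquad(\Im w>0,\ |w|\le R/2).
\]
The same bound holds at $\bar w$. Finally, we apply the sub-mean-value inequality on the circle $|w|=x$, and Fatou's lemma once more:
\[
0=\lim_Mu_M(0)\le\frac{x\ln x}{35\pi^2}+O(x).
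\]
The right-hand side is negative for small $x$. This contradiction proves our second result.

\begin{theorem}\label{thm:zeros}
Fix $0<\rho<\infty$. As $M\to\infty$ through even integers, the distance from $\xi=1$ to the nearest complex zero of $\chi_M(\xi|\rho)$ tends to zero.
\end{theorem}

The derivatives of $\ln\chi_M$ at $\xi=1$ are the cumulants of $F$ under the weight $e^F$. In the Gaussian model \eqref{eq:ggh} with fixed variance, the $j$-th of them is bounded by $M\,j!\,c^j$ for some constant $c$. Such bounds give a zero-free disc of radius $1/c$. For spins $\pm1$ at finite $\rho$, they therefore fail, for every $c$ and all sufficiently large $M$, at some order $j$.

For $\rho=\infty$ we have $f_M(1)=0$, and we obtain only a conditional statement. Suppose that the Shannon entropy of $\psi^2$ has the form $aM+r_1+o(1)$ with $r_1\neq\ln2$. In the absence of zeros, $f_M'(1)$ would then tend to $\ln2-r_1\neq0$. The above argument, applied to $f_M(\xi)/(\xi-1)$, again gives a contradiction. The numerical value $r_1\approx0.254$ of Ref.~\cite{smp} supports this hypothesis, but we have not proved it.

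\section{Conclusions}
\label{sec:concl}

We examined how far the factorised characteristic function of the Gaussian skew-circulant model extends to surface spins $\pm1$, at criticality and in the Hamiltonian limit. For real $\xi>1$ it extends asymptotically, with the amplitude $2\Theta(\rho)^\xi$ and a polynomially small error. At infinite aspect ratio, this settles the constant term of the Shannon--R\'enyi entropies above the Shannon point. At finite aspect ratio, the extension ends at $\xi=1$, where the amplitude jumps and complex zeros accumulate. The Gaussian model with fixed variance shows neither effect.

We did not determine the amplitude for $\xi<1$, nor whether the limit $\Lambda$ itself is singular at $\xi=1$. Our exponent $\eta$ is not meant to be optimal; the calculation in Ref.~\cite{raj} suggests $2(\xi-1)$ for $\xi$ close to one. Lastly, our results concern the upper tail of $F$. They neither support nor contradict the log-normal fit of Ref.~\cite{ggh}, which describes typical fluctuations and is governed by $\xi$ near zero.

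\appendix
\section{Locality of Flip Ratios}
\label{app:loc}

We prove the statement used in Sec.~\ref{sec:precise}. Consider two even configurations on rings of possibly different lengths, both at least $5\ell$, which agree within distance $\ell$ of a site $n$. We claim that their ratios $X_nX_{n+1}p/p$ agree up to a factor $1+O(\ell^{-1/8})$.

Flipping $\kappa_n$ and $\kappa_{n+1}$ amounts to flipping $\epsilon_n$. We use $p=2\psi^2$, where $\psi$ is the ground state of
\[
\mathcal H=-\sum_n\epsilon_n\epsilon_{n+1}-\sum_n(\text{flip of }\epsilon_n).
\]
This Hamiltonian commutes with the diagonal transfer matrix of the isotropic critical Ising model \cite{sm},
\[
\mathcal V(\epsilon,\epsilon')=\exp\Bigl(K_{\rm c}\sum_n\epsilon_n'(\epsilon_n+\epsilon_{n+1})\Bigr),\qquad \sinh2K_{\rm c}=1 .
\]
Indeed, the identity $e^{\pm2K_{\rm c}}=\sqrt2\pm1$ shows that both $-(\mathcal{HV})(\epsilon,\epsilon')$ and $-(\mathcal{VH})(\epsilon,\epsilon')$ equal
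\[
\mathcal V(\epsilon,\epsilon')\sum_n\bigl(2+\epsilon_n\epsilon_{n+1}+\epsilon_n'\epsilon_{n+1}'-\sqrt2\,\epsilon_n'(\epsilon_n+\epsilon_{n+1})\bigr).
\]
Hence $\psi$ is the Perron vector of $\mathcal V$. It is proportional to the law of the bottom row of the critical model on a diagonally oriented cylinder with free ends, in the limit of infinite length.

Let $m$ be the conditional mean of $\epsilon_n$ in this model, given all other spins of the bottom row. Each bottom spin has two neighbours, so $|m|\le\tanh2K_{\rm c}<1$. Moreover,
\[
\frac{X_nX_{n+1}p}{p}=\Bigl(\frac{1-\epsilon_nm}{1+\epsilon_nm}\Bigr)^2 .
\]
It therefore suffices to show that the values of $m$ for the two configurations differ by $O(\ell^{-1/8})$. After a global spin flip, the two spin configurations agree near $n$. Consider the half-ball of radius $\ell/2$ around $n$, with its bottom spins other than $\epsilon_n$ fixed to these common values. By the Markov property and monotonicity, both values of $m$ lie between the means $m^-$ and $m^+$ obtained with minus and plus spins on the outer boundary of the half-ball.

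Ding, Song and Sun \cite[Theorem~1.1]{dss} proved the following inequality for ferromagnetic Ising models on finite graphs. Let $g$ and $h$ be external fields with values in $[-\infty,\infty]$ and $[0,\infty]$, respectively, which are not both infinite at the same site. Then every spin $\sigma_o$ satisfies
\[
\langle\sigma_o\rangle_{g+h}-\langle\sigma_o\rangle_{g-h}\le\langle\sigma_o\rangle_h-\langle\sigma_o\rangle_{-h}.
\]
We take $g=\pm\infty$ on the fixed bottom spins and $h=\infty$ on the outer boundary, and set both fields to zero elsewhere. Thus $m^+-m^-$ is at most twice the magnetisation at $n$ in the half-ball with free bottom and plus outer boundary. By Griffiths' inequality, this magnetisation is at most that at the centre of a full planar box of size proportional to $\ell$, with plus boundary. At criticality the latter is $O(\ell^{-1/8})$ \cite{chi}, which proves the claim.

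\end{document}
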